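\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,mathtools,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\vp}{\varphi}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Positive definiteness of Bernstein approximations of isotropic covariance functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
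Given a compactly supported isotropic covariance function on $\R^d$, we ask whether its Bernstein polynomials are again covariance functions. For a fixed mesh this is always true if $d=1$, and it can fail for every $d\ge2$. For a smooth covariance function, a fine mesh and a long enough interval, we show that it is true exactly when the function vanishes at the last $\lfloor d/2\rfloor+1$ nodes. We apply this to generalized Wendland functions and obtain the exact minimal degree. The resulting likelihood needs no truncation, whatever the number and position of the observations. The proof rests on a new closure property of Schoenberg's classes: for a large family of subordinators $T$, the function $t\mapsto\E\vp(T_t)$ is a covariance function on $\R^d$ whenever $\vp$ is. For covariance functions that are valid in all dimensions, we prove this for every subordinator. In particular, their Sz\'asz--Mirakyan approximations are explicit positive mixtures of half-integer Mat\'ern functions with a common range.\\[2mm]
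\emph{Keywords:} covariance approximations, Bernstein polynomials, Schoenberg classes, subordinators, generalized Wendland functions, Mat\'ern functions.
\end{abstract}

\section{Introduction}

\subsection{On covariance approximations}

A Gaussian likelihood requires the covariance function at all pairwise distances between the observation points. If this function has no closed form, it is tempting to evaluate it at a few nodes and to approximate it in between. Furrer and Hediger \cite{FH} studied maximum likelihood (ML) estimation with such approximations, in particular for the generalized Wendland family (\cite{Gneiting}, \cite{BFFP}). An approximation of a positive definite function need not be positive definite. They therefore introduced truncated likelihoods, built from a pseudo-determinant and a pseudoinverse. They also showed that the approximate matrices are eventually positive definite (Lemma~4.1 in \cite{FH}). That argument needs a minimal spacing between the observation points, and it does not decide whether the approximation is the covariance function of a random field.

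\subsection{Operators that preserve positive definiteness}

Let $\Phi_d$ be the class of radial parts of continuous isotropic covariance functions on $\R^d$, and let $\Phi_\infty=\bigcap_d\Phi_d$ (\cite{Schoenberg}). These classes are closed under products and scale mixtures. Much less is known about operators that use only equispaced values of a function. The closest result is due to Otten, Nguyen and Watts \cite{ONW}. They prove that the Bernstein operator preserves positive definiteness on the circle, and that its direct analogue fails on the two-dimensional sphere. Wang and Ghosh \cite{WG} use Bernstein polynomials to construct approximations within $\Phi_\infty$, but they approximate the mixing distribution and not the covariance function itself.

Random changes of the distance are also classical in two cases. On the line, a stationary process may be run along a subordinator. In $\R^d$, the substitution random fields of geostatistics (see \cite{Lantuejoul}) lead to $\E\vp(|X_t|)$ with $X$ a \emph{symmetric} L\'evy process, and this is a mixture of exponentials. For a subordinator one obtains a mixture of damped cosines instead, and these need not belong to $\Phi_d$ if $d\ge2$.

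\subsection{Motivation}

For a mesh $h>0$ and a degree $m$, put $b=mh$ and
\begin{equation}\label{eq:B}
B_{m,h}\vp(t)\coloneqq\sum_{k=0}^m\vp(kh)\binom mk\Big(\frac tb\Big)^k\Big(1-\frac tb\Big)^{m-k},\qquad 0\le t\le b,
\end{equation}
with $B_{m,h}\vp(t)=0$ for $t>b$. Example~6.2 of \cite{FH} takes a generalized Wendland function $\vp$, lets $b\to\infty$ and $h\to0$, and trims \eqref{eq:B} to zero beyond a fixed distance. Three questions suggest themselves.
\begin{itemize}
\item Is $B_{m,h}\vp$ a covariance function on $\R^d$, so that the likelihood need not be truncated?
\item If so, how long must the interval $[0,b]$ be?
\item What happens for $b=\infty$, where $\vp$ need not have compact support?
\end{itemize}

\subsection{Framework and contribution}

We make no assumption on the observation points. For a fixed mesh, we prove the analogue on the line of the result in \cite{ONW}, and we give counterexamples in every dimension $d\ge2$ (Theorem~\ref{thm:fixed}). The obstruction is aliasing. If the spectrum of $\vp$ ends at the Nyquist frequency $\pi/h$, the limit of \eqref{eq:B} as $m\to\infty$ remains in $\Phi_d$. This is a special case of a general theorem on subordinators (Theorem~\ref{thm:sub}).

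We use that theorem to obtain a necessary and sufficient condition for fine meshes, which holds even if the spectral density has zeros (Theorem~\ref{thm:fine}). For a generalized Wendland function with range $\beta$, the condition is
\[
m\ge\lceil\beta/h\rceil+\lfloor d/2\rfloor .
\]
Finally, we show that $\Phi_\infty$ is preserved by every subordinator (Theorem~\ref{thm:inf}). To our knowledge, none of these results was known for $d\ge2$.

\subsection{Structure of the article}

Section~\ref{sec:context} fixes the notation and Section~\ref{sec:reg} states the regularity conditions. Section~\ref{sec:sub} treats subordination in a fixed dimension. The results on Bernstein polynomials are in Section~\ref{sec:main}, and Section~\ref{sec:GW} applies them to generalized Wendland functions. Section~\ref{sec:inf} concerns $\Phi_\infty$, and Section~\ref{sec:disc} lists what remains open. Appendix~\ref{app:A} states three supporting lemmas. All proofs are in Appendix~\ref{app:B}.

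\section{Context}\label{sec:context}

\subsection{Primary notation}

A continuous function $\vp\colon[0,\infty)\to\R$ belongs to $\Phi_d$ if $[\vp(\|s_i-s_j\|)]_{i,j}\succeq0$ for all finite collections of points in $\R^d$. Here $\succeq$ is the positive semi-definite order. The cone $\Phi_d$ is closed under products, mixtures, dilations and continuous pointwise limits. Unless stated otherwise, $d$ is finite. The letters $c$ and $C$ denote positive constants that may change from line to line.

Let $U$ be the first coordinate of a uniform point on the unit sphere of $\R^d$, and let $\Omega_d(x)=\E\,\ee^{-\ii xU}$. For $d\ge2$, the density of $U$ is proportional to $(1-u^2)^{(d-3)/2}$. By \cite{Schoenberg}, the members of $\Phi_d$ and $\Phi_\infty$ are, respectively, the functions
\begin{equation}\label{eq:Sch}
\vp(t)=\int_{[0,\infty)}\Omega_d(\omega t)\,\mu(d\omega)\qquad\text{and}\qquad\vp(t)=\int_{[0,\infty)}\ee^{-at^2}\,\pi(da),
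\end{equation}
where $\mu$ and $\pi$ are finite positive measures. We call $\mu$ the spectral measure of $\vp$. Standard properties of Bessel functions give, with $A_d>0$,
\begin{gather}
\frac{d}{dt}\big[t^d\,\Omega_{d+2}(\xi t)\big]=d\,t^{d-1}\Omega_d(\xi t),\label{eq:rec}\\
\Omega_d(x)=A_d\,x^{-(d-1)/2}\big\{\cos\big(x-(d-1)\pi/4\big)+O(1/x)\big\},\qquad x\to\infty.\label{eq:asy}
\end{gather}
We write
\[
\hat f(\xi)\coloneqq\int_0^\infty f(t)\,\Omega_d(\xi t)\,t^{d-1}dt,\qquad\xi\ge0.
\]
If $f$ is bounded and continuous and $t^{d-1}f(t)$ is integrable, then $f\in\Phi_d$ if and only if $\hat f\ge0$. The spectral measure is then proportional to $\hat f(\omega)\omega^{d-1}d\omega$. For $\Re z>0$, the transform of $t\mapsto\ee^{-zt}$ is
\begin{equation}\label{eq:G}
G_\xi(z)\coloneqq(d-1)!\,z\,(z^2+\xi^2)^{-(d+1)/2},
\end{equation}
with the principal branch. We put $w(\xi)\coloneqq G_\xi(1)$. This is the transform of the exponential covariance function $\ee^{-t}$.

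\subsection{Random distances}

A subordinator $T=(T_t)_{t\ge0}$ is a non-decreasing real L\'evy process. Its Laplace exponent $\psi$ is defined by $\E\,\ee^{-\lambda T_t}=\ee^{-t\psi(\lambda)}$. It is continuous for $\Re\lambda\ge0$ and holomorphic for $\Re\lambda>0$. Unless $T\equiv0$, we have $\Re\psi(\lambda)>0$ for $\Re\lambda>0$. For bounded continuous $\vp$ we define the continuous function
\[
\vp^T(t)\coloneqq\E\,\vp(T_t).
\]
If $T$ makes jumps of size $h$ at rate $1/h$, then $\psi(\lambda)=(1-\ee^{-h\lambda})/h$, and $\vp^T$ is the Sz\'asz--Mirakyan approximation
\[
S_h\vp(t)\coloneqq\ee^{-t/h}\sum_{k=0}^\infty\vp(kh)\frac{(t/h)^k}{k!}=\lim_{m\to\infty}B_{m,h}\vp(t).
\]

\section{Regularity conditions on covariance functions}\label{sec:reg}

The following conditions are needed for fine meshes. We put $J\coloneqq\lceil d/2\rceil+4$.

\begin{assumption}[Regularity conditions on $\vp$]\label{ass}
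~\begin{enumerate}[label=(\arabic*)]
\item $\vp\in\Phi_d$, $\vp(0)>0$, and $\vp$ vanishes on $[\beta,\infty)$ for some $\beta<\infty$.
\item $\vp\in C^4[0,\infty)\cap C^J(0,\infty)$, and $\sup_{t>0}t^{i-4}|\vp^{(i)}(t)|<\infty$ for $4\le i\le J$.
\end{enumerate}
\end{assumption}

\begin{remark}
Derivatives at the origin are one-sided, so $\vp'(0)\neq0$ is allowed. The transform $\hat\vp$ may have zeros.
\end{remark}

\section{Subordination of the distance}\label{sec:sub}

\begin{theorem}\label{thm:sub}
Let $T$ be a subordinator and $W\in(0,\infty]$. Assume that
\begin{equation}\label{eq:cond}
\Im\psi(\lambda)>0\quad\text{whenever }\Re\lambda>0\text{ and }0<\Im\lambda<W.
\end{equation}
If the spectral measure of $\vp\in\Phi_d$ is concentrated on $[0,W]$, then $\vp^T\in\Phi_d$. For $d=1$, the conclusion holds for all $T$ and all $\vp\in\Phi_1$.
\end{theorem}

\begin{corollary}\label{cor:sub}
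Let $\vp\in\Phi_d$.
\begin{enumerate}[label=(\arabic*)]
\item If the L\'evy measure of $T$ has a non-increasing density, then $\vp^T\in\Phi_d$.
\item If the spectral measure of $\vp$ is concentrated on $[0,\pi/h]$, then $S_h\vp\in\Phi_d$.
\end{enumerate}
\end{corollary}

Part (1) covers the gamma, stable and inverse Gaussian subordinators. By Voronovskaya's formula (see \cite{Lorentz}), the leading error of $B_{m,h}\vp$ is $\frac h2t(1-t/b)\vp''(t)$. At a zero of $\hat\vp$, an error of the wrong sign would destroy positive definiteness for all small $h$. Theorem~\ref{thm:sub} shows that for large $b$ the sign is always the right one.

\begin{proposition}\label{prop:zero}
Let $\vp$ satisfy Assumption~\ref{ass} and put $v(t)=t\vp''(t)/2$. If $\hat\vp(\xi_0)=0$ for some $\xi_0\ge0$, then $\hat v(\xi_0)>0$.
\end{proposition}

\section{Positive definiteness of Bernstein polynomials}\label{sec:main}

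\subsection{Fixed mesh}

\begin{theorem}\label{thm:fixed}
Let $h>0$.
\begin{enumerate}[label=(\arabic*)]
\item If $\vp\in\Phi_1$ vanishes on $[mh,\infty)$, then $B_{m,h}\vp\in\Phi_1$.
\item If $\vp$ vanishes on $[mh,\infty)$ and $B_{m,h}\vp\in\Phi_d$, then $B_{m',h}\vp\in\Phi_d$ for all $m'\ge m$, and $S_h\vp\in\Phi_d$.
\item For every $d\ge2$ there is a compactly supported, infinitely differentiable $\vp\in\Phi_d$ with $S_h\vp\notin\Phi_d$. Hence $B_{m,h}\vp\notin\Phi_d$ for every $m$ such that $\vp$ vanishes on $[mh,\infty)$.
\end{enumerate}
\end{theorem}

\subsection{Fine mesh}

Part (2) shows that, for a given mesh, positive definiteness is governed by a threshold in the degree. We now locate this threshold. Let $\ell=\ell(m,h)$ be the largest integer such that $\vp$ vanishes at the last $\ell$ of the nodes $0,h,\dots,mh$. By \eqref{eq:B}, $\ell$ is the order of the zero of the polynomial $B_{m,h}\vp$ at $b$.

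\begin{theorem}\label{thm:fine}
Let $\vp$ satisfy Assumption~\ref{ass}. There exist $b_0\ge\beta$ and $h_0,c,C>0$ such that, for all $h\le h_0$ and all $m$ with $mh\ge b_0$,
\[
B_{m,h}\vp\in\Phi_d\quad\Longleftrightarrow\quad\ell\ge\frac{d+1}2 .
\]
In that case,
\begin{equation}\label{eq:sand}
(1-Ch)\,\hat\vp+ch\,w\;\le\;\widehat{B_{m,h}\vp}\;\le\;\hat\vp+Ch\,w\qquad\text{on }[0,\infty).
\end{equation}
If $\hat\vp$ has no zeros, we can take $b_0=\beta$.
\end{theorem}

\begin{remark}
The truncated power $(1-t/b)_+^\ell$ belongs to $\Phi_d$ if and only if $\ell\ge(d+1)/2$ (\cite{Askey}; see also \cite{BFFP}). Thus, for fine meshes, Askey's condition is the only obstruction. It holds eventually whenever $h\to0$ and $b\to\infty$, which is the regime of \cite{FH}.
\end{remark}

\section{Example of application: Generalized Wendland functions}\label{sec:GW}

For $\kappa>0$ and $\nu\ge(d+1)/2+\kappa$, let
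\[
\phi_{\nu,\kappa}(t)\coloneqq\frac1{\mathrm B(2\kappa,\nu+1)}\int_t^1u(u^2-t^2)^{\kappa-1}(1-u)^\nu du,\qquad 0\le t<1,
\]
and $\phi_{\nu,\kappa}(t)=0$ for $t\ge1$. For $\theta=(\sigma^2,\beta)\in(0,\infty)^2$, put $\phi_\theta(t)=\sigma^2\phi_{\nu,\kappa}(t/\beta)$. We assume $\kappa>2$, which includes all cases treated in \cite{FH}.

\begin{proposition}\label{prop:GW}
Let $\kappa>2$ and $\nu\ge(d+1)/2+\kappa$. There is $\eta=\eta(d,\nu,\kappa)>0$ such that, for all $\theta$, all $h\le\eta\beta$ and all $m\ge1$,
\[
B_{m,h}\phi_\theta\in\Phi_d\quad\Longleftrightarrow\quad m\ge\lceil\beta/h\rceil+\lfloor d/2\rfloor .
\]
\end{proposition}

Hence, for $d=2$ or $3$ and a fine mesh, the Bernstein polynomial on the support $[0,\beta]$ is never a covariance function, and adding one node beyond $\beta$ makes it one.

For distinct points $s_1,\dots,s_n\in\R^d$, let $\Sigma_{n,\theta}$, $\widetilde\Sigma_{n,\theta}$ and $K_n$ be the matrices obtained by evaluating $\phi_\theta$, $B_{m,h}\phi_\theta$ and $\ee^{-t}$ at the pairwise distances.

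\begin{corollary}\label{cor:GW}
Let $\nu$ and $\kappa$ be as above, and let $\Theta\subset(0,\infty)^2$ be compact with largest range $\beta_{\max}$. Let $h=b_m/m$, where $b_m=o(m)$ and $\liminf b_m>\beta_{\max}$. There are $m_0,c,C>0$ such that, for all $m\ge m_0$, all $\theta\in\Theta$, all $n$ and all distinct $s_1,\dots,s_n$,
\begin{equation}\label{eq:mat}
0\prec(1-Ch)\Sigma_{n,\theta}+chK_n\preceq\widetilde\Sigma_{n,\theta}\preceq\Sigma_{n,\theta}+ChK_n .
\end{equation}
In particular, the truncated likelihood based on $\widetilde\Sigma_{n,\theta}$ is the ordinary likelihood of a stationary Gaussian random field.
\end{corollary}

\begin{remark}
The approximation in Example~6.2 of \cite{FH} is set to zero beyond a fixed $M$. For $M<b_m$ this creates a jump, because $B_{m,h}\phi_\theta>0$ on $[0,b_m)$. A positive definite function that is continuous at the origin has no jumps, so the trimmed polynomial is not a covariance function. By Corollary~\ref{cor:GW}, the trimming is the only reason. The choice $b_m=M>\beta_{\max}$ gives the same support without trimming.
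\end{remark}

\begin{remark}
On the perturbed grids of \cite{FH}, the eigenvalues of $\Sigma_{n,\theta}$ are bounded below (Lemma~4.1 there) and those of $K_n$ are bounded above. Then \eqref{eq:mat} gives $(1-Ch)\Sigma_{n,\theta}\preceq\widetilde\Sigma_{n,\theta}\preceq(1+Ch)\Sigma_{n,\theta}$. For data $z\in\R^n$, the two log-likelihoods therefore differ by at most $Ch(n+\|z\|^2)$, uniformly on $\Theta$.
\end{remark}

\section{Mat\'ern mixtures: Beyond compact supports}\label{sec:inf}

In $\Phi_\infty$, no condition on the subordinator or on the spectrum is needed. Let
\begin{equation}\label{eq:Mat}
M_n(t)\coloneqq\frac1{\Gamma(n+1/2)}\int_0^\infty s^{n-1/2}\,\ee^{-s-t^2/(4s)}ds
\end{equation}
be the Mat\'ern correlation function with smoothness $n+1/2$. Thus $M_0(t)=\ee^{-t}$ and $M_1(t)=(1+t)\ee^{-t}$.

\begin{theorem}\label{thm:inf}
Let $\vp\in\Phi_\infty$. Then $\vp^T\in\Phi_\infty$ for every subordinator $T$. If $T$ is a compound Poisson process with rate $\rho$ and jumps distributed as $X>0$, and if $\tau f(t)\coloneqq\E f(t+X)$, then
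\begin{equation}\label{eq:mix}
\vp^T(t)=\vp(\infty)+\sum_{n=0}^\infty p_nM_n(\rho t),\qquad p_n\coloneqq\frac1{4^n}\binom{2n}n\big[(1-\tau)(2\tau-\tau^2)^n\vp\big](0)\ge0 .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:inf}
Let $1\le d\le\infty$ and $h>0$. The operator $S_h$ maps $\Phi_d$ into itself if and only if $d=1$ or $d=\infty$. For $\vp\in\Phi_\infty$ we have $S_h\vp(t)=\vp(\infty)+\sum_np_nM_n(t/h)$, where
\[
p_n=\frac1{4^n}\binom{2n}n\sum_{k=0}^n(-1)^k2^{n-k}\binom nk\big\{\vp((n+k)h)-\vp((n+k+1)h)\big\}\ge0 .
\]
\end{corollary}

A table of equispaced values of any $\vp\in\Phi_\infty$ thus gives an approximation that is valid in all dimensions. Each weight is a finite linear combination of the tabulated values, and the measure $\pi$ in \eqref{eq:Sch} need not be known.

\section{Discussion and outlook}\label{sec:disc}

Bernstein approximations preserve positive definiteness in finite dimension once the mesh is fine enough, although they fail to do so for a fixed mesh. The lower bound in \eqref{eq:sand} shows that they add an exponential covariance with variance of order $h$. This keeps the matrices positive definite on every design. It also makes the approximating field non-differentiable, so we make no claim about its statistical accuracy under infill sampling.

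Some questions remain open. The constants $h_0$ and $\eta$ come from a compactness argument and are not explicit. Proposition~\ref{prop:GW} does not cover $\kappa\le2$. We do not know whether $b_0=\beta$ is admissible when $\hat\vp$ has zeros. Finally, for $d\ge2$, the largest admissible band limit in Corollary~\ref{cor:sub} lies between $\pi/h$ and $2\pi/h$, by the proof of Theorem~\ref{thm:fixed}. We have not determined it.

\appendix

\section{Supporting results}\label{app:A}

Throughout, $j\coloneqq J-2=\lceil d/2\rceil+2$ and $Df(t)\coloneqq-f'(t)/t$. Derivatives at $b$ are taken from the left.

\begin{lemma}\label{lem:F}
Let $b\ge1$. Let $f$ vanish on $(b,\infty)$, belong to $C^2[0,b]\cap C^j(0,b]$, and satisfy
\begin{equation}\label{eq:A}
|f^{(i)}(t)|\le A\,t^{-(i-2)_+}\ee^{-t},\qquad0<t\le b,\quad0\le i\le j.
\end{equation}
Then, for $\xi\ge1$ and with an implied constant that depends only on $d$,
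\[
\hat f(\xi)=-f'(0)w(\xi)+\sum_{i=0}^{j-1}\frac{b^{d+2i}\,D^if(b)}{d(d+2)\cdots(d+2i)}\,\Omega_{d+2i+2}(b\xi)+O\big(A\xi^{-d-3/2}\big).
\]
\end{lemma}

\begin{lemma}\label{lem:V}
Let $\vp$ satisfy Assumption~\ref{ass} with $\beta=1$. Put
\[
F\coloneqq(B_{m,h}\vp-\vp)/h,\qquad v_b(t)\coloneqq\tfrac12t(1-t/b)\vp''(t).
\]
There are $C,h_1>0$ such that the following holds whenever $h\le h_1$ and $b=mh\ge1$.
\begin{enumerate}[label=(\arabic*)]
\item $F$ satisfies the hypotheses of Lemma~\ref{lem:F} with $A=C$.
\item $|F'(0)-v_b'(0)|\le Ch$ and $\sup_\xi|\hat F(\xi)-\hat v_b(\xi)|\le Ch^{1/2}$.
\item $|F^{(i)}(b)|\le Ch^2$ for $0\le i<j$, and these derivatives vanish if $b\ge2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:shift}
If $\vp\in\Phi_\infty$ and $x,y>0$, then $t\mapsto\vp(t+x)+\vp(t+y)-\vp(t+x+y)$ belongs to $\Phi_\infty$.
\end{lemma}

\begin{remark}
The proof of Lemma~\ref{lem:shift} compares stable densities of index $1/2$. A comparison of this kind is used in \cite{BRY} to show that $\Psi(\sqrt s)$ is a Bernstein function for every (sub)critical branching mechanism $\Psi$.
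\end{remark}

\section{Proofs}\label{app:B}

\subsection{Proof of results in Appendix~\ref{app:A}}

\begin{proof}[Proof of Lemma~\ref{lem:F}]
Put $g(t)=f(t)+f'(0)\ee^{-t}$, so that $\hat f=-f'(0)w+\hat g$. Since $g'(0)=0$, \eqref{eq:A} gives $|g^{(i)}(t)|\le CAt^{2-i}\ee^{-t/2}$ for $1\le i\le j$ and $t\ne b$. The function $D^ig$ is a linear combination of $t^{l-2i}g^{(l)}$, $1\le l\le i$. Hence
\[
|D^ig(t)|\le CAt^{2-2i}\ee^{-t/2},\qquad1\le i\le j.
\]
By \eqref{eq:rec}, on any interval where a function $q$ is continuously differentiable,
\[
\int q\,t^{n-1}\Omega_n(\xi t)\,dt=\frac1n\big[q\,t^n\Omega_{n+2}(\xi t)\big]+\frac1n\int Dq\;t^{n+1}\Omega_{n+2}(\xi t)\,dt .
\]
We apply this on $(0,b)$ and on $(b,\infty)$, with $q=D^ig$ and $n=d+2i$, for $i=0,\dots,j-1$. There are no boundary terms at $0$ or $\infty$. The functions $D^ig$ and $D^if$ have the same jump at $b$, which gives the stated sum. Since $(d+2j-1)/2\ge d+3/2$, \eqref{eq:asy} and $|\Omega_{d+2j}|\le1$ give $|\Omega_{d+2j}(x)|\le Cx^{-d-3/2}$ for all $x>0$. The remaining integral is therefore at most
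\[
CA\int_0^\infty t^{d+1}\ee^{-t/2}(\xi t)^{-d-3/2}dt\le CA\xi^{-d-3/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:V}]
We take $h\le\min\{1/32,1/(2j)\}$, so that $m\ge1/h\ge2j$. Fix $0\le i\le j$ and $0<t\le b$. Let $N$ be binomial with parameters $m-i$ and $t/b$. Let $V$ be an independent sum of $i$ independent uniform variables on $[0,1]$, and put $Y=h(N+V)$. For $i\ge1$, the density of $V$ at $x$ is at most $x^{i-1}$, so $\E V^{1-i}<\infty$.

Assumption~\ref{ass} gives
\begin{equation}\label{eq:der}
|\vp^{(i)}(s)|+|\vp^{(i+1)}(s)|+|\vp^{(i+2)}(s)|\le Cs^{-(i-2)_+},\qquad s>0.
\end{equation}
The $i$th forward difference of $\vp$ with step $h$ at $x>0$ equals $h^i\,\E\vp^{(i)}(x+hV)$. By dominated convergence this also holds at $x=0$. The usual formula for the derivatives of a Bernstein polynomial (\cite{Lorentz}) thus becomes
\begin{equation}\label{eq:rep}
(B_{m,h}\vp)^{(i)}(t)=\gamma_i\,\E\vp^{(i)}(Y),\qquad\gamma_i=\frac{m!}{(m-i)!\,m^i}=1+O(h).
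\end{equation}
Note that $t/(2h)\le\E N\le t/h$.

\emph{The range $t\le8$.} We have $\E Y-t=ih(1/2-t/b)$ and $\E|N-\E N|^{2p}\le C_p(1+\E N)^p$ for integers $p\ge1$. Hence
\begin{equation}\label{eq:mom}
|\E Y-t|\le Ch,\qquad\E|Y-t|^{2p}\le C_ph^p .
\end{equation}
Summing the binomial probabilities shows that $\E[N!/(N+p)!]\le(\E N)^{-p}$. For $i\ge3$, treating $N=0$ and $N\ge1$ separately, we obtain
\[
\E Y^{1-i}\le Ch^{1-i}\,\E\frac{N!}{(N+i-1)!}\le Ct^{1-i}.
\]
H\"older's inequality with exponents $i-1$ and $(i-1)/(i-2)$ then gives $\E[(Y-t)^2Y^{2-i}]\le Cht^{2-i}$. By Taylor's formula and \eqref{eq:der}, for every $0\le i\le j$,
\[
\big|\vp^{(i)}(Y)-\vp^{(i)}(t)-\vp^{(i+1)}(t)(Y-t)\big|\le C(Y-t)^2\big(t^{-(i-2)_+}+Y^{-(i-2)_+}\big).
\]
We take expectations and use \eqref{eq:der}--\eqref{eq:mom}. This gives $|F^{(i)}(t)|\le Ct^{-(i-2)_+}$.

\emph{The range $t\ge8$.} Here $\vp^{(i)}(t)=0$, and $\vp^{(i)}(Y)=0$ unless $N\le1/h$. Moreover,
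\[
\PP(N\le1/h)\le\ee^{1/h}\,\E\ee^{-N}\le\ee^{1/h-\E N/2}\le\ee^{-t/(8h)} .
\]
By \eqref{eq:der}, \eqref{eq:rep} and $Y\ge hV$,
\begin{equation}\label{eq:tail}
|F^{(i)}(t)|\le Ch^{-j-1}\ee^{-t/(8h)}\le Ch\,\ee^{-2t}.
\end{equation}
This proves (1).

For $i=0$, the variable $Y$ has mean $t$ and variance $ht(1-t/b)$. Since $\vp'''$ is bounded, \eqref{eq:mom} gives $|F(t)-v_b(t)|\le Ch^{1/2}$ for $t\le8$. Together with \eqref{eq:tail}, this bounds $\hat F-\hat v_b$. Also $(B_{m,h}\vp)'(0)=(\vp(h)-\vp(0))/h$, so $F'(0)=\vp''(0)/2+O(h)$. This proves (2).

At $t=b$ we have $\vp^{(i)}(b)=0$ and $Y\ge b-ih\ge1/2$. For $y\ge1/2$, Taylor's formula at $1$ gives $|\vp^{(i)}(y)|\le C(1-y)_+^{J-i}$. Since $J-i\ge3$ for $i<j$, (3) follows from \eqref{eq:rep}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
By \eqref{eq:Sch}, it suffices to treat $\vp(t)=\ee^{-at^2}$ with $a>0$. For $q>0$ and $t\ge0$ we have the classical identity $\ee^{-2qt}=q\pi^{-1/2}\int_0^\infty\ee^{-st^2-q^2/s}s^{-3/2}ds$. With $q=ax$ it gives
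\[
\vp(t+x)=\frac a{\sqrt\pi}\int_0^\infty\ee^{-(a+s)t^2}k_s(x)\,s^{-3/2}ds,\qquad k_s(x)=x\,\ee^{-(a+a^2/s)x^2}.
\]
Since $k_s(x)/x$ decreases in $x$, we have $k_s(x)+k_s(y)-k_s(x+y)\ge0$. The function in the lemma is therefore a positive mixture of Gaussian functions.
\end{proof}

\subsection{Proof of results in Section~\ref{sec:sub}}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
By \eqref{eq:Sch}, it suffices to treat $\vp(t)=\Omega_d(\omega t)$ with finite $\omega\in(0,W]$. Then
\[
\vp^T(t)=\E\,\ee^{-t\psi(\ii\omega U)}.
\]
For $d=1$ this has the form $\ee^{-at}\cos(a't)$ with $a\ge0$, which belongs to $\Phi_1$ for any $T$ and $\omega$. Let $d\ge2$ and $\alpha=(d-1)/2>0$.

\emph{Step 1: regularization.} For $0<\delta<1$ put
\[
\chi(\lambda)=\psi\Big(\frac{\lambda+\delta}{1+\delta\lambda}\Big).
\]
The M\"obius map sends the closed right half-plane, including $\infty$, onto the closed disc with diameter $[\delta,1/\delta]$. Hence $\chi$ is holomorphic in a neighbourhood of that half-plane and of $\infty$. It has positive real part there, and it is real on the real axis. The image of $\ii y$ has imaginary part $y(1-\delta^2)/(1+\delta^2y^2)$, so \eqref{eq:cond} gives
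\begin{equation}\label{eq:chi}
\Im\big(\chi(\ii y)^2\big)>0,\qquad0<y\le\omega .
\end{equation}
The function $f(t)=\E\,\ee^{-t\chi(\ii\omega U)}$ decays exponentially and tends to $\vp^T(t)$ as $\delta\to0$. It is thus enough to prove $\hat f(\xi)\ge0$ for fixed $\delta$ and $\xi\ge0$.

\emph{Step 2: a primitive with positive imaginary part.} Let $Q$ be the open first quadrant. Since $\Re\chi>0$, the function $\xi^2+\chi^2$ omits $(-\infty,0]$. The function $p=\chi/(\xi^2+\chi^2)$ has positive real part, because $1/p=\chi+\xi^2/\chi$. Define
\[
H(\lambda)=\int_0^\lambda\frac{p(z)}{\omega^2+z^2}\,dz,\qquad\lambda\in\overline Q\setminus\{\ii\omega\}.
\]
Then $H$ is real on $[0,\infty)$. The map $\zeta\mapsto\omega\tan\zeta$ sends the half-strip $\{0<\Re\zeta<\pi/2,\ \Im\zeta>0\}$ onto $Q$, and its base onto $(0,\infty)$. We have $\frac d{d\zeta}H(\omega\tan\zeta)=p/\omega$. Integrating vertically from the base, we get
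\begin{equation}\label{eq:H}
\Im H>0\quad\text{on }Q .
\end{equation}
By \eqref{eq:G}, $\hat f(\xi)=\E\,G_\xi(\chi(\ii\omega U))$. Inserting the density of $U$ and using its symmetry gives
\begin{equation}\label{eq:int}
\hat f(\xi)=c\,\Im\int_0^{\ii\omega}\frac{(\omega^2+\lambda^2)^\alpha}{(\xi^2+\chi(\lambda)^2)^\alpha}\,H'(\lambda)\,d\lambda .
\end{equation}
The integrand, with principal powers, is holomorphic in $Q$ and extends continuously to $\overline Q\setminus\{\ii\omega\}$. It is real on $[0,\infty)$, and it is $O(|\lambda-\ii\omega|^{\alpha-1})$ at $\ii\omega$.

\emph{Step 3: a path on which the ratio is positive.} Put
\[
R(\lambda)=\frac{\omega^2+\lambda^2}{\xi^2+\chi(\lambda)^2}.
\]
This function is holomorphic near $\overline Q$ and has a double pole at $\infty$. In particular it has finitely many critical points in $\overline Q$. For large $r>0$, the equation $R=r$ has exactly two solutions near $\infty$. Both are real, because $R$ is real and tends to $+\infty$ at both ends of the real axis. Hence $R$ omits all large positive values in $Q$.

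The zero of $R$ at $\ii\omega$ is simple. For small $r\ge0$, let $\gamma(r)$ be the solution of $R(\gamma(r))=r$ with $\gamma(0)=\ii\omega$. Then
\[
\gamma'(0)=\frac{\xi^2+\chi(\ii\omega)^2}{2\ii\omega}
\]
has positive real part by \eqref{eq:chi}, so $\gamma$ enters $Q$. We continue $\gamma$ as $r$ increases, choosing any branch at a critical point. This is possible as long as $\gamma$ stays in $Q$, because $R$ is an open map with finite fibres in $\overline Q$ and tends to $\infty$ at $\infty$. Since large values are omitted, there is a first $r_*\in(0,\infty)$ with $\gamma(r_*)\in\partial Q$.

The point $\gamma(r_*)$ is not of the form $\ii y$ with $y>0$. For $y<\omega$, $R(\ii y)$ is not real by \eqref{eq:chi}. For $y=\omega$ it is zero. For $y>\omega$, $R(\ii y)>0$ would force $\xi^2+\chi(\ii y)^2<0$. Therefore $\gamma(r_*)\in[0,\infty)$.

\emph{Step 4: conclusion.} By Cauchy's theorem, we may replace the path in \eqref{eq:int} by the segment $[0,\gamma(r_*)]$ followed by $\gamma$ in reverse. The segment contributes a real number. On $\gamma$, the ratio of the principal powers equals $r^\alpha$. We integrate by parts, using $\Im H(\gamma(r_*))=0$ and $H(\gamma(r))=O(|\log r|)$ as $r\to0$. This gives
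\[
\hat f(\xi)=-c\int_0^{r_*}r^\alpha\,d\big(\Im H(\gamma(r))\big)=c\,\alpha\int_0^{r_*}r^{\alpha-1}\,\Im H(\gamma(r))\,dr,
\]
which is positive by \eqref{eq:H}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sub}]
For (1) we may assume $T\not\equiv0$. If $T$ has drift $a$ and L\'evy density $g$, then
\[
\Im\psi(x+\ii y)=ay+\int_0^\infty\ee^{-xs}g(s)\sin(ys)\,ds .
\]
Pairing consecutive half-periods shows that this is positive for $x,y>0$. So \eqref{eq:cond} holds with $W=\infty$. For (2) we have $\Im\psi(x+\ii y)=\ee^{-hx}\sin(hy)/h$, so \eqref{eq:cond} holds with $W=\pi/h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
By scaling we may take $\beta=1$.

Let $\xi_0=0$. Integration by parts gives $2\hat v(0)=\vp(0)>0$ if $d=1$, and $2\hat v(0)=d(d-1)\int_0^\infty t^{d-2}\vp(t)\,dt$ if $d\ge2$. The latter is a positive multiple of the integral of $\vp(\|\cdot\|)$ over a hyperplane through the origin. By Fourier inversion in the normal direction, it is a positive multiple of $\int_0^\infty\hat\vp(\xi)\,d\xi>0$.

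Let $\xi_0>0$. Let $T$ be the gamma subordinator with $\psi_h(\lambda)=h^{-1}\log(1+h\lambda)$, and put $f_h=\vp^T$. The variable $T_t$ has mean $t$, variance $ht$ and fourth central moment $3h^2t^2+6h^3t$. By Taylor's formula, $(f_h-\vp)/h$ is bounded by $Ct$ and tends to $v$ pointwise as $h\to0$. For $t\ge8$ and $h\le1/4$, it is also bounded by
\[
Ch^{-1}\PP(T_t\le1)\le Ch^{-1}\ee^{1/h}2^{-t/h}\le C\ee^{-t}.
\]
Since $\hat\vp(\xi_0)=0$, dominated convergence gives
\begin{equation}\label{eq:lim}
\hat v(\xi_0)=\lim_{h\to0}\hat f_h(\xi_0)/h .
\end{equation}

Let $\mu_1$ be the restriction of the spectral measure $\mu$ to $[\xi_0/3,\xi_0/2]$. It is not zero, because $\hat\vp$ is analytic and not identically zero. By Corollary~\ref{cor:sub}, the part of $f_h$ that comes from $\mu-\mu_1$ belongs to $\Phi_d$. So does its product with $\ee^{-\varepsilon t}$. The transform of $\ee^{-\varepsilon t}f_h(t)$ at $\xi_0$ is therefore at least
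\[
\int\E\,\Re G_{\xi_0}\big(\varepsilon+\psi_h(\ii\omega U)\big)\,\mu_1(d\omega).
\]
The function $G_{\xi_0}$ is holomorphic for $|z|<\xi_0$, and $|\psi_h(\ii u)|\le|u|$. We may thus let $\varepsilon\to0$ to get a lower bound for $\hat f_h(\xi_0)$. For $|u|\le\xi_0/2$ we have $\Re G_{\xi_0}(\ii u)=0$ and
\[
\psi_h(\ii u)=\ii u+\tfrac12hu^2+O(h^2),\qquad G_{\xi_0}'(\ii u)=(d-1)!\,\frac{\xi_0^2+du^2}{(\xi_0^2-u^2)^{(d+3)/2}}>0 .
\]
With \eqref{eq:lim}, this yields $\hat v(\xi_0)\ge\frac12\int\E\big[(\omega U)^2G_{\xi_0}'(\ii\omega U)\big]\,\mu_1(d\omega)>0$.
\end{proof}

\subsection{Proof of results in Section~\ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
(1) We may take $b=1$. The sequence $\vp(|k|h)$ is positive definite on $\mathbb Z$ and vanishes for $|k|\ge m$. By the Fej\'er--Riesz theorem there are real numbers $a_0,\dots,a_{m-1}$ with $\vp(kh)=\sum_ia_ia_{i+k}$. Place $m-1$ independent uniform points in $[0,1]$. For $x\in[0,1]$, let $g(x)=a_i$ if exactly $i$ points lie in $[0,x]$, and let $g=0$ elsewhere. For $0\le t\le1$,
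\begin{align*}
\E\int_\R g(x)g(x+t)\,dx&=\sum_{i+k+l=m-1}a_ia_{i+k}\frac{(m-1)!}{i!\,k!\,l!}\,t^k\int_0^{1-t}x^i(1-t-x)^l\,dx\\
&=\sum_{k=0}^{m-1}\vp(kh)\frac{(m-1)!}{k!\,(m-k)!}\,t^k(1-t)^{m-k}=\frac1mB_{m,h}\vp(t).
\end{align*}
Both sides vanish for $t>1$. The left side is an average of autocorrelation functions, so it is positive definite.

(2) For $0\le x\le1$ and $0\le k\le m$,
\[
\int_x^1\binom mk\Big(\frac xs\Big)^k\Big(1-\frac xs\Big)^{m-k}(m+1)s^m\,ds=\binom{m+1}kx^k(1-x)^{m+1-k}.
\]
Since $\vp((m+1)h)=0$, the function $B_{m+1,h}\vp$ is a scale mixture of $B_{m,h}\vp$. We conclude by induction and by letting $m'\to\infty$.

(3) We may take $h=1$. Put $\alpha=(d-1)/2$. If $S_1\vp\in\Phi_d$, then so is its product with $\ee^{-\delta t}$ for $\delta>0$. Hence
\[
I_\delta(\vp)\coloneqq\int_0^\infty\ee^{-\delta t}S_1\vp(t)\,t^{d-1}dt=\sum_{k=0}^\infty\vp(k)\frac{(k+d-1)!}{k!}(1+\delta)^{-k-d}\ge0 .
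\]
Fix $u\in\R$ and let $\vp_\delta(t)=\Omega_d((2\pi-u\delta)t)$. By \eqref{eq:asy}, uniformly in $k\ge1$ and small $\delta$,
\[
\vp_\delta(k)\frac{(k+d-1)!}{k!}=A_d(2\pi-u\delta)^{-\alpha}k^\alpha\cos(u\delta k+\alpha\pi/2)+O(k^{\alpha-1}).
\]
The error terms contribute $O(\delta^{-\alpha})$ to $I_\delta(\vp_\delta)$. The main terms form a Riemann sum, and so
\begin{align*}
\lim_{\delta\to0}\delta^{\alpha+1}I_\delta(\vp_\delta)&=\frac{A_d}{(2\pi)^\alpha}\int_0^\infty x^\alpha\ee^{-x}\cos(ux+\alpha\pi/2)\,dx\\
&=\frac{A_d\,\Gamma(\alpha+1)}{(2\pi)^\alpha(1+u^2)^{(\alpha+1)/2}}\cos\big((\alpha+1)\arctan u+\alpha\pi/2\big).
\end{align*}
As $u$ varies, the last argument covers $(-\pi/2,d\pi/2)$. Since $d\ge2$, we can make it equal to $3\pi/4$. Then $I_\delta(\vp_\delta)<0$ for small $\delta$. Fix such a $\delta$, and let $g\in\Phi_d$ be smooth and compactly supported with $g(0)=1$. By dominated convergence, $\vp(t)=\vp_\delta(t)g(\varepsilon t)$ satisfies $I_\delta(\vp)<0$ for small $\varepsilon>0$. The last claim follows from (2).
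\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fine}]
We have $B_{m,h}[f(\cdot/\beta)](t)=B_{m,h/\beta}f(t/\beta)$, and $w(\beta\xi)/w(\xi)$ is bounded above and below. We may therefore take $\beta=1$. Let $b=mh\ge1$.

\emph{Necessity.} Let $\ell<(d+1)/2$, so that $\ell<j$. We apply Lemma~\ref{lem:F} to $f=B_{m,h}\vp$, with $m$ and $h$ fixed. We have $D^if(b)=0$ for $i<\ell$ and $D^\ell f(b)\ne0$. Since $(d+1)/2+\ell<d+1$, the term $i=\ell$ dominates. By \eqref{eq:asy}, there are constants $a\ne0$ and $a'$ with
\[
\hat f(\xi)=a\,\xi^{-(d+1)/2-\ell}\{\cos(b\xi-a')+o(1)\},\qquad\xi\to\infty.
\]
Thus $\hat f$ takes negative values, and $f\notin\Phi_d$.

\emph{Sufficiency: the leading error.} Write $f^\sharp=\hat f/w$. Let $v(t)=t\vp''(t)/2$ and $q(t)=t^2\vp''(t)/2$, so that $v_b=v-q/b$. The functions $\vp$, $v$ and $q$ satisfy the hypotheses of Lemma~\ref{lem:F} on $[0,1]$, and their boundary terms vanish. Hence $\vp^\sharp$, $v^\sharp$ and $q^\sharp$ extend continuously to the compact interval $[0,\infty]$, with
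\[
\vp^\sharp(\infty)=-\vp'(0),\qquad v^\sharp(\infty)=-\vp''(0)/2,\qquad q^\sharp(\infty)=0 .
\]
Let $Z\subset[0,\infty]$ be the zero set of the non-negative function $\vp^\sharp$. We claim that $v^\sharp>0$ on $Z$. At finite points this is Proposition~\ref{prop:zero}. If $\infty\in Z$, then $\vp'(0)=0$, and Fatou's lemma gives
\[
-\vp''(0)=\lim_{t\to0}\frac{2(\vp(0)-\vp(t))}{t^2}\ge\frac1d\int\omega^2\mu(d\omega)>0 .
\]
Since $Z$ is compact, there is $b_0\ge1$ such that $v^\sharp-|q^\sharp|/b_0>0$ on $Z$. If $\hat\vp$ has no zeros, then $Z\subset\{\infty\}$ and we can take $b_0=1$. The function $v^\sharp-|q^\sharp|/b_0$ has a positive lower bound on a neighbourhood of $Z$, and $\vp^\sharp$ has one outside this neighbourhood. So there are $c_1,C_1>0$ with
\begin{equation}\label{eq:key}
v_b^\sharp\ge2c_1-C_1\vp^\sharp\qquad\text{on }[0,\infty],\text{ for all }b\ge b_0 .
\end{equation}

\emph{Sufficiency: the remainder.} Let $\ell\ge(d+1)/2$ and let $F$ be as in Lemma~\ref{lem:V}. We apply Lemma~\ref{lem:F} to $F-v_b$, with a constant $A$ that does not depend on $m$ or $h$. The derivatives of $\vp$ and $v_b$ of order less than $j$ vanish at $b$. Hence the boundary terms with $i<\ell$ are zero. By Lemma~\ref{lem:V}(3) and \eqref{eq:asy}, those with $i\ge\ell$ are at most $Ch^2\xi^{-(d+1)/2-i}\le Ch^2\xi^{-d-1}$. With Lemma~\ref{lem:V}(2), we obtain
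\[
|F^\sharp(\xi)-v_b^\sharp(\xi)|\le C(h+\xi^{-1/2})\quad(\xi\ge1),\qquad|F^\sharp(\xi)-v_b^\sharp(\xi)|\le\frac{Ch^{1/2}}{w(\xi)}\quad(\xi\ge0).
\]
We use the first bound for $\xi$ above a large fixed level and the second below it. This gives $h_0<1/C_1$ such that $\sup_\xi|F^\sharp-v_b^\sharp|\le c_1$ for all $h\le h_0$, uniformly in $b$. Since $(B_{m,h}\vp)^\sharp=\vp^\sharp+hF^\sharp$, \eqref{eq:key} and the boundedness of $v^\sharp$ and $q^\sharp$ give
\[
0<(1-C_1h)\vp^\sharp+c_1h\le(B_{m,h}\vp)^\sharp\le\vp^\sharp+Ch .
\]
This is \eqref{eq:sand}. The function $B_{m,h}\vp$ is continuous and compactly supported, so it belongs to $\Phi_d$.
\end{proof}

\subsection{Proof of results in Section~\ref{sec:GW}}

\begin{proof}[Proof of Proposition~\ref{prop:GW}]
We use two known facts (see \cite{CH} and \cite{Zastavnyi}). For $\kappa>0$ and $\nu\ge(d+1)/2+\kappa$, the transform $\hat\phi_{\nu,\kappa}$ is strictly positive. Further, for $0\le t<1$,
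\[
\phi_{\nu,\kappa}(t)=c\,(1-t^2)^{\nu+\kappa}\;{}_2F_1\Big(\frac\nu2,\frac{\nu+1}2;\nu+\kappa+1;1-t^2\Big).
\]
Near $t=1$, $\phi_{\nu,\kappa}$ is thus the product of $(1-t)_+^{\nu+\kappa}$ and an analytic function. Since $\nu+\kappa\ge(d+1)/2+2\kappa>J$, it belongs to $C^J(0,\infty)$. The hypergeometric equation has exponents $0$ and $\kappa+1/2$ at the argument $1$. Near $t=0$ we therefore have
\[
\phi_{\nu,\kappa}(t)=g_0(t^2)+t^{2\kappa+1}\{g_1(t^2)+g_2(t^2)\log t\},
\]
with $g_0,g_1,g_2$ analytic. Since $2\kappa+1>5$, Assumption~\ref{ass} holds with $\beta=1$.

Let $\eta$ be the constant $h_0$ of Theorem~\ref{thm:fine} for $\phi_{\nu,\kappa}$, where $b_0=1$. By scaling, the equivalence in that theorem holds for $\phi_\theta$ whenever $h\le\eta\beta$ and $mh\ge\beta$. Since $\phi_\theta>0$ on $[0,\beta)$, we have $\ell=m-\lceil\beta/h\rceil+1$. The condition $\ell\ge(d+1)/2$ is then the stated one. If $mh<\beta$, then $B_{m,h}\phi_\theta$ has a jump at $b$, and both sides of the equivalence are false.
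\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:GW}]
For large $m$ we have $h\le\eta\beta$ and $m\ge\lceil\beta/h\rceil+\lfloor d/2\rfloor$ for all $\theta\in\Theta$. We rescale \eqref{eq:sand} for $\phi_{\nu,\kappa}$. The ratio $\sigma^2\beta^{d-1}w(\beta\xi)/w(\xi)$ is bounded above and below, uniformly in $\xi$ and $\theta\in\Theta$. So \eqref{eq:sand} holds for $\phi_\theta$ with constants that do not depend on $\theta$. A function with a non-negative transform generates positive semi-definite matrices, and $K_n\succ0$ for distinct points. This gives \eqref{eq:mat}. For a positive definite matrix, the pseudo-determinant and the pseudoinverse are the determinant and the inverse.
\end{proof}

\subsection{Proof of results in Section~\ref{sec:inf}}

\begin{proof}[Proof of Theorem~\ref{thm:inf}]
Let $T$ first be a compound Poisson process, and let $X'$ be an independent copy of $X$. Then
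\[
(2\tau-\tau^2)\vp(t)=\E\big[\vp(t+X)+\vp(t+X')-\vp(t+X+X')\big].
\]
By Lemma~\ref{lem:shift}, the operator $2\tau-\tau^2$ maps $\Phi_\infty$ into itself. Every $f\in\Phi_\infty$ is non-increasing, so $(1-\tau)f(0)\ge0$. Hence $p_n\ge0$.

To prove the expansion, we sum \eqref{eq:Mat} under the integral sign. For complex $x$ with $|x|<1$, this gives
\[
\sum_{n=0}^\infty\frac1{4^n}\binom{2n}nx^nM_n(t)=\frac1{\sqrt\pi}\int_0^\infty s^{-1/2}\ee^{-(1-x)s-t^2/(4s)}ds=\frac{\ee^{-t\sqrt{1-x}}}{\sqrt{1-x}} .
\]
This is Carlitz's generating function for the Bessel polynomials \cite{Carlitz}. With $x=2z-z^2$ it becomes
\begin{equation}\label{eq:gen}
\ee^{-\rho t(1-z)}=\sum_{n=0}^\infty\frac1{4^n}\binom{2n}n(1-z)(2z-z^2)^nM_n(\rho t),
\end{equation}
and the series converges uniformly for $|z|\le1/3$.

Let $\vp(t)=\ee^{-at^2}$ with $a>0$. Choose $\lambda>0$ with $\E\ee^{-\lambda X}\le1/4$. Since $\vp(t)\le C\ee^{-\lambda t}$, we have $\tau^k\vp(0)\le C4^{-k}$. By Cauchy's estimates, the linear functional
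\[
\sum_kg_kz^k\longmapsto\sum_kg_k\,\tau^k\vp(0)
\]
is continuous under uniform convergence on $|z|\le1/3$. It maps the left side of \eqref{eq:gen} to $\vp^T(t)$ and the $n$th term on the right to $p_nM_n(\rho t)$. This proves \eqref{eq:mix} for Gaussian functions. For general $\vp$, we integrate with respect to $\pi(da)$ and use Tonelli's theorem. The atom at $a=0$ gives the term $\vp(\infty)$. Since $M_n\in\Phi_\infty$ by \eqref{eq:Mat}, we obtain $\vp^T\in\Phi_\infty$.

Finally, let $T\not\equiv0$ be any subordinator. The functions $k(1-\ee^{-\psi/k})$ are Laplace exponents of compound Poisson subordinators $T^{(k)}$, and they converge to $\psi$ as $k\to\infty$. Hence $T^{(k)}_t\to T_t$ in law. So $\vp^T$ is a continuous pointwise limit of members of $\Phi_\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inf}]
The case $d=1$ is part of Theorem~\ref{thm:sub}, and the case $2\le d<\infty$ is Theorem~\ref{thm:fixed}(3). The rest is Theorem~\ref{thm:inf} with $X=h$ and $\rho=1/h$.
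\end{proof}

\end{document}
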